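# Constant Regret in Online Allocation: On the Necessity and Sufficiency of log² T Historical Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much historical data is needed to allocate limited resources to $T$ requests drawn from an unknown, time-varying and possibly correlated process. Banerjee, Gurvich and Vera showed that one trace, which contains $T$ past requests, yields constant regret. We prove that *$O(\log^2T)$ randomly chosen entries of that trace suffice, and that this order is optimal*. More generally, we bound the minimax regret achievable with $m$ entries from above and below, and the two bounds differ only in universal constants. With $O(\log^2T)$ entries our guarantee is already smaller than the earlier one for the full trace. Finally, for online packing and online matching we prove a dichotomy: every problem is either solved by a greedy rule with no data, or requires $\Theta(\log^2T)$ entries.

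## 1. Introduction

When demand varies over time, the requests seen so far may say nothing about those still to come. A controller who must decide how much inventory to hold back then has to rely on records of earlier episodes. Banerjee, Gurvich and Vera (henceforth BGV) proved that a single such record, or *trace*, is enough. Their re-solving policy has regret independent of the horizon and of the initial stock.

If data is counted in whole traces, this cannot be improved. A trace, however, consists of $T$ observations, and logging, classifying or buying each of them may be costly. We therefore count the *entries* of the trace that a policy reads. Since the arrival law may change arbitrarily in every period, one might expect constant regret to require a constant fraction of them.

We show that the correct number is $\Theta(\log^2T)$. With $t$ periods to go, a forecast of the remaining demand whose error is a small multiple of $t$ allows the next $t/2$ periods to be played without loss. Such a forecast can be built from $O(\log t)$ random entries, with failure probability polynomially small in $t$. Only $\log T$ forecasts are needed. Conversely, we show that a good policy must run a separate statistical test at each of these time scales.

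### 1.1. Related Work

Constant regret with a known arrival law is due to Jasin & Kumar (2012) under non-degeneracy, and to Arlotto & Gurvich (2019), Bumpensanti & Wang (2020) and Vera & Banerjee (2021) without it. We borrow three ideas from this literature:

- Telescoping the offline value along the controller's own states is the compensated coupling of Vera & Banerjee (2021).
- Re-solving rarely, and committing only to actions that the LP uses by a safe margin, follows Bumpensanti & Wang (2020) and Banerjee & Freund.
- Our hard instances build on the example of Arlotto & Gurvich (2019), in which a rare marginal type forces large regret.

The closest results are those of BGV and of Li & Zhang (2026). The latter obtain constant regret without solving LPs. They need no history for time-homogeneous arrivals, but use a full trace for unknown time-varying arrivals.

Balseiro et al. (2023), Ghuge et al. (2025), Feng et al. (2026) and Xu et al. (2026) treat richer requests with one sample per period, and their additive losses grow with $T$. Faw et al. (2026) obtain multiplicative guarantees from a uniformly random fraction of a trace. We will see that uniform sampling needs $\Omega(T)$ entries for constant regret. We know of no earlier constant-regret guarantee for unknown time-varying arrivals that uses $o(T)$ historical requests.

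## 2. Problem Setting and Summary of Results

Periods are labelled by the time to go, $t=T,\dots,1$. There are $d$ resources with initial stock $S^T\in\mathbb R^d_{\ge0}$, $n$ request types, and a set $\mathcal U$ of $q\ge2$ actions. In period $t$ an exogenous request $\xi^t\in[n]$ arrives. Applying action $u$ to type $j$ earns $r_{uj}\in[0,1]$ and consumes $A_{uj}\in\mathbb R^d_{\ge0}$. Stocks must stay nonnegative. One action, *rejection*, earns and consumes nothing. A *null* type is one whose actions are all copies of rejection; it models a period without a request.

Let $Z^t_j$ be the number of type-$j$ requests in the last $t$ periods. For stock $s$ and demand $z$, the offline value is
$$V(s,z)=\max\Big\{r\cdot x:\ Ax\le s,\ \ \sum_{u}x_{uj}=z_j\ \ \forall j,\ \ x\ge0\Big\}.\tag{1}$$
The regret of a policy is $\mathrm{Reg}=\mathbb E[V(S^T,Z^T)-\text{reward collected}]$.

The arrival law is unknown. There is a historical trace $(\widehat\xi^t)$, with counts $\widehat Z^t$. A *read* reveals $\widehat\xi^t$ for one period $t$ chosen by the policy.

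**Example 2.1 (Multi-Secretary).** There is one resource, and requests are high, low or null. Let $H_t$ and $L_t$ count the high and low requests in the last $t$ periods. Suppose the offline solution accepts some, but not all, of the low requests. To match it, the stock must remain in $[H_t,H_t+L_t]$ at all times. If low requests have probability $\beta$, this interval has length about $\beta t$. The controller therefore needs to know $H_t/t$ only to accuracy about $\beta$, but it needs this at every time scale.

### 2.1. Overview of our Results

Let $\beta$ be a lower bound on the arrival probabilities, $\kappa$ the Lipschitz constant of the solutions of (1), and $\tau$ the mixing time of the arrivals. Put
$$\Gamma=q\kappa/\beta .$$
In this notation, BGV use $T$ reads and prove regret $O(d\,n\,\tau\,\Gamma^2)$. We summarize our results here and state them formally in Section 4.

**Theorem 2.2.** *With $m\ge\Gamma^2$ reads, the minimax regret is of order*
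$$\tau\Gamma\log(2n)+\frac T\Gamma\exp\!\big(-\Theta(\sqrt m/\Gamma)\big).$$
*In particular, as $T\to\infty$, $\Theta(\Gamma^2\log^2T)$ reads are necessary and sufficient for constant regret. They achieve regret $O(\tau\Gamma\log 2n)$, which in the worst case cannot be improved even if the arrival law is known.*

The need for $\log^2T$ reads is not confined to specially built problems.

**Theorem 2.3.** *Fix any packing or matching problem with a null type. Either a greedy rule has regret at most $d$ with no reads, or, for all small $\beta$, constant regret takes $\Theta(\log^2T)$ reads.*

### 2.2. Application to Specific Problems

1. **Online Packing.** A type-$j$ request is either rejected, or accepted for reward $r_j$ at a cost of $A_{ij}$ units of each resource $i$. We write $J_i=\{j:r_j>0,\ A_{ij}>0\}$.
2. **Online Matching.** A type-$j$ request may be given one unit of one resource $i$, for reward $r_{ij}$. We write $J_i=\{j:r_{ij}>0\}$.
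3. **Generalized Assignment.** This is matching in which type $j$ occupies $a_{ij}$ units of resource $i$.

Our upper bound covers these and every other problem of the form (1). We do not treat probing or returned resources, which BGV also discuss.

### 2.3. Stochastic Generative Models for Arrivals

Our main example is a hidden Markov chain $(M^t)$ whose transition kernels may depend on time. Given the chain, requests are independent, and $\xi^t=j$ with probability $p^t_j(M^t)$. The mixing time $t_{\rm mix}$ is the least $h\ge1$ such that, from any period and any two states, the laws of the chain $h$ periods later are within $1/2$ in total variation. Independent time-varying arrivals correspond to a one-state chain, with $t_{\rm mix}=1$.

## 3. The Sampled-Quotas Algorithm

The algorithm works in phases, each of which halves the remaining horizon. Given a budget of $m\ge\Gamma^2$ reads, define
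$$t_k=\Big\lceil \frac T{2^k}\Big\rceil,\qquad b_k=\frac{\beta t_k}{12q},\qquad k_0=\Big\lfloor\frac{\sqrt m}{200\Gamma}\Big\rfloor,$$
$$m_k=\begin{cases}\lfloor10^4\,\Gamma^2(k_0-k)\rfloor,&k<k_0,\\[2pt] \lfloor \tfrac m5\,2^{-(k-k_0)/2}\rfloor,&k\ge k_0.\end{cases}$$
Let $N$ be the first $k\geq 0$ with $b_k<1$ or $m_k=0$.

> **SQ (Sampled Quotas)**
>
> For $k=0,\dots,N-1$:
> 1. Read $m_k$ periods drawn independently and uniformly from $\{1,\dots,t_k\}$. Let the forecast $f^k$ be $t_k$ times the empirical distribution of the types read.
> 2. Compute an optimal solution $x$ of (1) for the current stock and demand $f^k$.
> 3. Set quotas $y_{uj}=\lfloor(x_{uj}-b_k)_+\rfloor$ for all actions, including rejection.
> 4. In periods $t_k,\dots,t_{k+1}+1$, serve a type-$j$ request with any action whose quota is not used up. If there is none, reject it.
>
> Reject the last $t_N$ requests.

The policy is feasible because $y\le x$. It makes at most $m/4$ reads in phases $k<k_0$ and at most $3m/4$ afterwards. It solves $O(\log T)$ LPs. The periods it reads do not depend on the data, so they can be drawn before the historical episode is recorded.

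## 4. Analysis

We impose one requirement on the optimization problem and two on the arrivals.

**R1** *Sensitivity.* There is $\kappa\ge1$ such that, for all $s,z,z'\ge0$ and every $x$ optimal for $(s,z)$, some $x'$ optimal for $(s,z')$ has $\|x-x'\|_\infty\le\kappa\|z-z'\|_\infty$.

Every problem satisfies R1 with a constant depending only on the constraint matrix (Mangasarian & Shiau, 1987, Theorem 2.4). That constant is the one used by BGV.

**R2** *Persistent demand and representative history.* There are $\beta\in(0,1]$ and vectors $\mu^t,\widehat\mu^t$ with $\mu^t_j\ge\beta t$ and $\|\mu^t-\widehat\mu^t\|_\infty\le t/(48\Gamma)$ for all $j,t$.

**R3** *Moments.* There is $\tau\ge1$ such that, for all $t$, both $X=Z^t-\mu^t$ and $X=\widehat Z^t-\widehat\mu^t$ satisfy
$$\sum_j\mathbb E X_j^2\le\tau t,\qquad \max_j\mathbb E|X_j|^3\le(\tau t)^{3/2}.$$

The two traces need not be independent or identically distributed, and no exponential tail bound is assumed. Below, $c,C,C_0$ denote positive universal constants.

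**Theorem 4.1.** *Assume R1–R3. For all $T$, $S^T$ and $m\ge\Gamma^2$, SQ makes at most $m$ reads and*
$$\mathrm{Reg}\le C\Big(\tau\Gamma\log(2n)+\frac T\Gamma\,e^{-c\sqrt m/\Gamma}\Big).\tag{2}$$
*In particular, $O(\Gamma^2\log^2(2+T/\Gamma^2))$ reads give regret $O(\tau\Gamma\log 2n)$.*

Requirements R2–R3 are not formally comparable with the abstract concentration condition of BGV. They do cover all three families for which BGV verify that condition, and also time-inhomogeneous chains started from different states.

**Proposition 4.2.** *Suppose both traces follow the model of Section 2.3, with the same kernels and the same $p^t_j(\cdot)$.*

*(i) Let the two initial laws be arbitrary, and let $\mu^t=\widehat\mu^t$ be the mean counts under any fixed initial law. Then R3 holds with $\tau=O(t_{\rm mix})$.*

*(ii) Let the model be time-homogeneous, with both chains stationary and absolute spectral gap $1-\lambda>0$. Then R3 holds with $\mu^t=\widehat\mu^t=\mathbb EZ^t$ and $\tau=O(1/(1-\lambda))$.*

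*R2 holds if all $p^t_j(\cdot)\ge\beta$. In a time-homogeneous model it suffices that all stationary type frequencies are at least $\beta$.*

**Remark 4.3.** SQ uses $\beta$ and $\kappa$, but not $\tau$. If $\mu^t=\widehat\mu^t$, a variant that uses none of them has constant regret with $O(\log^2T\,(\log\log T)^3)$ reads. It takes $\omega_k=\log\log(t_k+16)$, $b_k=t_k/\omega_k$ and $m_k=\lceil\omega_k^3\log t_k\rceil$, and stops when $t_k=1$.

Both terms of (2) are necessary. Let $\mathcal I$ be the class of instances with $n$ types and $q$ actions that satisfy R1 with constant $\kappa$, and whose two traces are independent copies of a process from Section 2.3 with $t_{\rm mix}\le\tau$ and all $p^t_j(\cdot)\ge\beta$.

**Theorem 4.4.** *Let $n\ge3$, $\kappa\ge2$, $n\beta\le1/4$, $\tau\in\mathbb N$, $\Gamma\ge C_0$ and $T\ge C_0\tau\Gamma^2$. Every policy that makes at most $m$ reads in expectation has, on some instance of $\mathcal I$,*
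$$\mathrm{Reg}\ge c\Big(\tau\Gamma\log(2n)+\frac T\Gamma\,e^{-C\sqrt m/\Gamma}\Big).\tag{3}$$
*The reads may be adaptive. The bound also holds against the integer offline optimum, and its first term holds for policies that know the arrival law.*

We next consider a fixed problem $(A,r)$ with a null type. In the following definition, demand vectors omit that type. The problem has a *conflict* if there are $s\ge0$, $z>0$, $y^0,y^1\ge0$ and $\delta>0$ with the following property. For all small $\alpha>0$, every $w$ feasible for $(s,z-\alpha y^0)$ has $\max\{\ell_0(w),\ell_1(w)\}\ge\delta\alpha$, where
$$\ell_i(w)=V(s,z-\alpha y^0+\alpha y^i)-r\cdot w-V(s-Aw,\alpha y^i).\tag{4}$$
In words, no way of serving the early demand suits both of the short endings $\alpha y^0$ and $\alpha y^1$.

**Proposition 4.5.** *If a problem has a conflict, there is $\beta_0>0$ such that the following holds for each fixed $\gamma>0$. Suppose a policy has regret at most $T^{1-\gamma}$ for all stocks and all independent arrivals with probabilities at least $\beta_0$. Then it makes $\Omega(\log^2T)$ reads in expectation on one such instance.*

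For packing and matching, discard the resources with $J_i=\emptyset$. Call the problem *laminar* if:

- (a) each resource $i$ earns the same reward $\rho_i$ per unit from every type in $J_i$;
- (b) any two sets $J_i$ are nested or disjoint;
- (c) in the case of matching, $J_i\subsetneq J_{i'}$ implies $\rho_i\ge\rho_{i'}$.

**Theorem 4.6.** *Consider a packing or matching problem with a null type. If it is laminar, a greedy rule with no reads loses at most $d$ on every arrival sequence. Otherwise it has a conflict.*

Together with Theorem 4.1 and Proposition 4.5, this gives Theorem 2.3. For a non-laminar problem, even regret $T^{0.99}$ takes the same order of data as constant regret.

## 5. Proofs of Main Results

Given $x$ feasible for $(s,z)$ and another demand $z'$, we can *trim* $x$ to $z'$: scale down the entries of each type with $z_j>z'_j$, and add rejections for the other types. This increases no consumption and loses at most $\|(z-z')_+\|_1$ in reward. Hence
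$$V(s,z)\le V(s,z')+\|(z-z')_+\|_1.\tag{5}$$
We measure forecast errors by $\Phi_a(v)=\sum_j(|v_j|-a)_+$. Note that $\Phi_{a+a'}(v+v')\le\Phi_a(v)+\Phi_{a'}(v')$.

**Lemma 5.1.** *Suppose a phase uses forecast $f\ge0$ and margin $b\ge1$. Let $(s,z)$ and $(s',z')$ be the stock and the true remaining demand at its start and at its end. On every sample path,*
$$V(s,z)-(\text{reward of the phase})-V(s',z')\le2\Phi_{b/\kappa}(z-f)+\sum_j(3qb-z'_j)_+ .$$

*Proof.* Put $a=b/\kappa$. Obtain $\tilde z\geq 0$ by clipping each $z_j$ to $[f_j-a,f_j+a]$, so that $\|z-\tilde z\|_1=\Phi_a(z-f)$. By R1, some $\tilde x$ optimal for $(s,\tilde z)$ is within $b$ of the computed solution $x$ in every coordinate. Therefore $\tilde x\ge y$.

Let $w\le y$ count the quota units used. Let $o_j=(z_j-z'_j-\sum_uy_{uj})_+$ count the type-$j$ requests that found no quota. Then $s'=s-Aw$ and $\sum_uw_{uj}=z_j-z'_j-o_j$. Thus $\tilde x-w$ is feasible for $(s',\,z'+o+\tilde z-z)$. Applying (5) twice,
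$$\begin{aligned}V(s,z)&\le\|(z-\tilde z)_+\|_1+r\cdot w+V(s',z'+o+\tilde z-z)\\&\le r\cdot w+V(s',z')+\Phi_a(z-f)+\|o\|_1 .\end{aligned}$$
Finally, $\sum_uy_{uj}\ge f_j-q(b+1)$ and $a+q(b+1)\le3qb$. Hence $o_j\le(z_j-f_j-a)_++(3qb-z'_j)_+$. Summing over $j$ completes the proof. □

**PROOF OF THEOREM 4.1.** Let $\epsilon=1/(48\Gamma)$, so that $b_k/\kappa=4\epsilon t_k$. Define
$$D_t=\Phi_{\epsilon t}(Z^t-\mu^t),\qquad \widehat D_t=\Phi_{\epsilon t}(\widehat Z^t-\widehat\mu^t),\qquad \eta^k=(f^k-\widehat Z^{t_k})/t_k .$$
By R2, $\Phi_{\epsilon t}(\mu^t-\widehat\mu^t)=0$. Subadditivity then gives
$$\Phi_{b_k/\kappa}(Z^{t_k}-f^k)\le D_{t_k}+\widehat D_{t_k}+t_k\Phi_\epsilon(\eta^k).$$
Also $3qb_k\le\beta t_{k+1}/2\le\mu_j^{t_{k+1}}-\epsilon t_{k+1}$, so the last term in Lemma 5.1 is at most $D_{t_{k+1}}$. Sum the lemma over the phases, and bound the offline value of the last $t_N$ periods by $t_N$. This yields
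$$\mathrm{Reg}\le t_N+\sum_{k<N}\mathbb E\big[2D_{t_k}+2\widehat D_{t_k}+D_{t_{k+1}}\big]+2\sum_{k<N}t_k\,\mathbb E\Phi_\epsilon(\eta^k).\tag{6}$$
For $k<N$ we have $t_k\ge24$. Hence every $t_k$ appearing in the two sums lies in $[T2^{-k},2T2^{-k}]$.

*Arrival noise.* For $v\in\mathbb R$ we have $(|v|-a)_+\le\min\{|v|,v^2/a,|v|^3/a^2\}$. Write $\theta=\epsilon^2t/\tau$. Then R3 and Cauchy–Schwarz give
$$\mathbb ED_t,\ \mathbb E\widehat D_t\le\frac\tau\epsilon\,\min\Big\{\sqrt{n\theta},\ 1,\ \frac n{\sqrt\theta}\Big\}.\tag{7}$$
Only $O(\log2n)$ of the times $t_k$ have $\theta\in[1/n,n^2]$. On either side of this range the bounds decay geometrically. The first sum in (6) is therefore $O(\tau\Gamma\log2n)$.

*Sampling noise.* Condition on both traces. Then $\eta^k$ is the error of an empirical distribution of $m_k$ independent draws, so $\mathbb E\|\eta^k\|_2^2\le1/m_k$. Moreover,
$$\Phi_\epsilon(\eta^k)\le\epsilon^{-1}\|\eta^k\|_2^2\,\mathbb 1\{\|\eta^k\|_2>\epsilon\}.$$
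In particular, $\mathbb E\Phi_\epsilon(\eta^k)\le1/(\epsilon m_k)$.

Changing one draw changes $\|\eta^k\|_2$ by at most $\sqrt2/m_k$. If $m_k\epsilon^2\ge4$, McDiarmid's inequality therefore gives $\mathbb P[\|\eta^k\|_2>v]\le e^{-m_kv^2/4}$ for all $v\ge\epsilon$. Integrating this tail,
$$\mathbb E\Phi_\epsilon(\eta^k)\le\epsilon^{-1}\big(\epsilon^2+4/m_k\big)e^{-m_k\epsilon^2/4}\le2\epsilon\,e^{-m_k\epsilon^2/4}.\tag{8}$$

For $k<k_0$ we have $m_k\epsilon^2/4\ge k_0-k$. For $k_0\le k<N$ we have $m_k\ge\frac m{10}2^{-(k-k_0)/2}$. Hence
$$\sum_{k<N}t_k\,\mathbb E\Phi_\epsilon(\eta^k)\le T2^{-k_0}\Big(4\epsilon\sum_{i\ge1}(2/e)^i+\frac{20}{\epsilon m}\sum_{i\ge0}2^{-i/2}\Big)=O\Big(\frac{T2^{-k_0}}\Gamma\Big),$$
where we used $m\ge\Gamma^2$.

*The last periods.* If $b_N<1$, then $t_N\le12\Gamma$. If $m_N=0$, then $2^{-(N-k_0)}<25/m^2$, so $t_N\le1+25\,T2^{-k_0}/\Gamma$.

Substituting these estimates in (6), and using $2^{-k_0}\le2e^{-c\sqrt m/\Gamma}$, proves (2). □

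**PROOF OF REMARK 4.3.** Repeat the argument in phase $k$ with $\epsilon_k=1/(4\kappa\omega_k)$. There is $t^*$, independent of $T$ and $S^T$, such that $t_k\ge t^*$ implies
$$b_k\ge1,\qquad 3qb_k\le\beta t_k/4,\qquad \epsilon_k\le\beta/2,\qquad m_k\epsilon_k^2/4\ge2\log t_k .$$
By (7) and (8), such a phase loses $O(\omega_k^2/\sqrt{t_k})$ in expectation, with a constant depending on $n,\tau,\kappa$. These losses have a sum bounded independently of $T$. The remaining periods lose at most $t^*$. □

**PROOF OF PROPOSITION 4.2.** (i) Conditioning on the past changes the law of a request $h$ periods later by at most $\phi(h)=2^{-\lfloor h/t_{\rm mix}\rfloor}$ in total variation, and $\sum_{h\ge0}\phi(h)=2t_{\rm mix}$. The covariance of two type-$j$ indicators $h$ periods apart is at most $\phi(h)$ times the mean of the earlier one. Hence $\mathrm{Var}\,Z^t_j\le4t_{\rm mix}\mathbb EZ^t_j$, and $\sum_j\mathrm{Var}\,Z_j^t\le4t_{\rm mix}t$.

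Now reveal the states and requests of the last $t$ periods in blocks of length $t_{\rm mix}$. The Doob martingale of $Z^t_j$ has $\lceil t/t_{\rm mix}\rceil$ increments, each bounded by $t_{\rm mix}+\sum_{h\geq 1}\phi(h)\le3t_{\rm mix}$. For $t\ge t_{\rm mix}$, Azuma's inequality gives $\mathbb E|Z^t_j-\mathbb EZ^t_j|^3=O((t\,t_{\rm mix})^{3/2})$. For $t<t_{\rm mix}$ this bound is trivial.

Changing the initial law moves $\mathbb EZ^t$ by at most $2\min\{t,2t_{\rm mix}\}\le3\sqrt{t\,t_{\rm mix}}$ in $\ell_1$. Both moment bounds therefore survive re-centering at $\mu^t$. The same argument applies to $\widehat Z^t$.

(ii) The pair $(M^t,\xi^t)$ is a stationary chain. Its operator is a conditional expectation followed by the operator of $M^t$, so its absolute spectral gap is at least $1-\lambda$. Summing covariances gives $\sum_j\mathrm{Var}\,Z^t_j\le\frac{1+\lambda}{1-\lambda}t$. The Hoeffding inequality of Fan et al. (2021) for stationary chains gives
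$$\mathbb P[|Z^t_j-\mathbb EZ^t_j|>v]\le2\exp\Big(-2\,\frac{1-\lambda}{1+\lambda}\,\frac{v^2}t\Big),$$
which yields the third moment.

The claims about R2 are immediate, taking the stationary initial law in the time-homogeneous case. □

The lower bounds on reads use the standard change-of-measure argument from bandit theory (Lattimore & Szepesvári, 2020, Chapters 14–15).

**Lemma 5.2.** *Let $\mathbb P_0,\mathbb P_1$ be laws of independent arrivals, under each of which the two traces are independent copies. Suppose they differ only in a set of periods $\mathcal W\subseteq\{1,\dots,t\}$, where the per-period divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is at most $\Delta$. Let $m_{\mathcal W}$ be the expected number of reads in $\mathcal W$ under $\mathbb P_0$. If an event $\mathcal E$ is determined by what the policy has seen and done before period $t$, then*
$$\mathbb P_0[\mathcal E]+\mathbb P_1[\mathcal E^c]\ge\tfrac12e^{-\Delta m_{\mathcal W}}.$$

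*Proof.* Apply the chain rule to the policy's randomness and its observations before period $t$. The first read of an entry in $\mathcal W$ contributes at most $\Delta$ to the divergence, and nothing else contributes. Now use the Bretagnolle–Huber inequality $P[\mathcal E]+Q[\mathcal E^c]\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. □

**PROOF OF THEOREM 4.4.** Let $\nu=\lfloor q/2\rfloor$, $K=\lfloor\kappa\rfloor-1$ and $G=\nu K/\beta$. Then $\Gamma/9\le G\le\Gamma$ and $G\ge1/\beta\ge n$.

*Step 1: a gadget.* A gadget has a high type and a low type. It has $\nu$ *main* resources, each with stock $K\sigma$, and *caps* $2,\dots,\nu$, each with stock $W$. The integers $\sigma$ and $W$ are chosen below.

- Accepting a high request earns $1/2$ and uses $K$ units of every main resource.
- A low request is placed in a tier $i\in[\nu]$. This earns $(i-1)/(2\nu)$ and, if $i\ge2$, uses one unit of cap $i$.
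- A low request in tier $i$ may also be *upgraded*. This earns a further $1/(4\nu K)$ and uses one unit of main resource $i$.

Tier 1 without an upgrade is rejection, so at most $2\nu\le q$ actions are needed. Spare actions are copies of rejection, and types outside gadgets are null. For $q=\kappa=2$ this is Example 2.1.

To check R1, take arbitrary stocks, with main stocks $s_i$, and demands $(h,l)$. Moving a low request to a higher tier gains more than an upgrade is worth. So an optimal solution fills the tiers from the top, and the tier loads $w_i$ are 1-Lipschitz in $l$. Accepting a high request gains $1/2$ and displaces upgrades worth at most $1/4$. So $x_h=\min\{h,\min_is_i/K\}$ high requests are accepted, and tier $i$ has $\min\{w_i,s_i-Kx_h\}$ upgrades.

This determines the optimum up to the split among copies of rejection, which can be rescaled. Every coordinate is $(K+1)$-Lipschitz in the demand. Thus R1 holds, and it also holds for disjoint unions of gadgets.

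Let $H_t,L_t$ count the gadget's requests in the last $t$ periods. Let $\sigma_t$ be its total main stock with $t$ periods to go, divided by $\nu K$. Let $\mathcal R\ge0$ be its pathwise regret. The reward of any allocation equals
$$(\text{tier rewards})+\tfrac14(\text{high requests accepted})+\tfrac14(\sigma-\sigma_0).$$
On the event $\mathcal G=\{L_T\ge\nu W,\ 0\le\sigma-H_T\le W/K\}$, an integer solution fills every cap, accepts every high request and uses all main stock. So on $\mathcal G$ we have $4\mathcal R\ge(\text{high requests rejected})+\sigma_0$. At least $H_t-\sigma_t$ high requests are rejected, and $\sigma_0\ge\sigma_t-H_t-L_t/(\nu K)$. Hence, on $\mathcal G$,
$$H_t-4\mathcal R\le\sigma_t\le H_t+\frac{L_t}{\nu K}+4\mathcal R\qquad\text{for all }t.\tag{9}$$

In the instances below, $L_t\sim\mathrm{Bin}(t,\beta)$ and $\mathrm{Var}\,H_T\le\tau T$. Also $\mathbb EH_T$ is within $T/(16G)$ of a specified number $\bar H$. Set $W=\lceil\beta T/(2\nu)\rceil$ and $\sigma=\lceil\bar H+T/(4G)\rceil$. Since $T\ge8G$, the event $\mathcal G$ holds whenever $L_T\ge3\beta T/4$ and $|H_T-\bar H|\le T/(8G)$. By Chebyshev's inequality,
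$$\mathbb P[\mathcal G^c]\le272\,\tau G^2/T.\tag{10}$$

*Step 2: the first term.* Let $I=\lfloor\log_4(n/3)\rfloor$. For $i=0,\dots,I$, create a group of $2^i$ gadgets. Together with one null type, this uses $2^{I+2}-1\le n$ types. Note that $2^I\le\sqrt G$.

Let $B$ be the largest power of two not exceeding $10^{-6}G^2$. For large $C_0$ we have $B\ge2^I$. Cut time into blocks of $\tau$ periods, numbered from the end of the horizon. Window $i$ consists of blocks $B2^{-i}+1,\dots,2B2^{-i}$.

Each block independently draws a *featured* type. In window $i$, each high type of group $i$ is featured with probability $2^{-i-1}$. In all other cases a fixed null type is featured. In each period every type has probability $\beta$, and the featured type receives the remaining $1-n\beta\ge1/2$. This process has $t_{\rm mix}\le\tau$. For each gadget take $\bar H=\mathbb EH_T$.

Fix a gadget of group $i$. Put $t=2\tau B2^{-i}$ and $\ell=t/G$. Then $H_t$ is independent of $\sigma_t$, and it is a sum of independent block counts in $[0,\tau]$. Conditioning on the featured types shows that its variance $v$ satisfies
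$$v\ge B2^{-i}\,(\tau/2)^2\,2^{-i-2}=\tau^2B4^{-i}/16 .$$
By the Berry–Esseen theorem, for large $C_0$,
$$\mathbb P\big[\sigma_t-9\ell\le H_t\le\sigma_t+\ell\big]\le\frac{10\ell+O(\tau)}{\sqrt v}\le\frac{80\sqrt B}G+O\Big(\frac{2^I}{\sqrt B}\Big)\le\frac14 .$$
Markov's inequality gives $\mathbb P[L_t/(\nu K)>8\ell]\le1/8$, and (10) gives $\mathbb P[\mathcal G^c]\le1/8$. Outside these three events, (9) forces $4\mathcal R>\ell$. Hence $\mathbb E\mathcal R\ge\ell/8\ge c\,\tau G2^{-i}$.

Summing over all gadgets, the regret is at least $c(I+1)\tau G=\Omega(\tau\Gamma\log2n)$. This argument allows the policy to know the arrival law.

*Step 3: the second term.* Use one gadget and independent arrivals, so that (10) applies with $\tau=1$. Under $\mathbb P_0$, the high type has probability $1/4$, one null type has probability $3/4-(n-2)\beta\ge1/2$, and every other type has probability $\beta$.

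For $2\le2^k\le T/112$, define $\mathbb P_k$ by moving probability $14/G$ from that null type to the high type in the periods $(2^{k-1},2^k]$. The per-period KL divergence is at most the $\chi^2$ divergence, which is at most $8(14/G)^2$. The mean of $H_T$ moves by at most $T/(16G)$. So $\bar H=T/4$, and hence one initial stock, serves all these laws.

Let $R$ bound the policy's regret under all of them, and put $t=2^k$. Under both $\mathbb P_0$ and $\mathbb P_k$, consider the conditions
$$\mathcal G,\qquad|H_t-\mathbb EH_t|\le t/G,\qquad L_t/(\nu K)\le2t/G,\qquad4\mathcal R\le t/G .$$
By (10) and the inequalities of Chebyshev and Markov, they all hold except with probability $O(G(R+G)/t)$. When they hold, (9) gives $\sigma_t\le t/4+4t/G$ under $\mathbb P_0$, and $\sigma_t\ge t/4+5t/G$ under $\mathbb P_k$.

Apply Lemma 5.2 to $\mathcal E=\{\sigma_t>t/4+4t/G\}$. The expected number $\bar m_k$ of reads in $(2^{k-1},2^k]$ under $\mathbb P_0$ satisfies
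$$\bar m_k\ge c\,G^2\log\frac{2^k}{C\,G(R+G)}.\tag{11}$$
The windows are disjoint. Summing the positive parts of (11), and adjusting constants,
$$m\ge c\,G^2\log_+^2\frac T{C\,G(R+G)},\qquad\text{so}\qquad R+G\ge c\,\frac TG\,e^{-C\sqrt m/G}.$$
By Step 2 the worst-case regret over $\mathcal I$ is $\Omega(G)$, so the additive $G$ can be absorbed. Averaging the two lower bounds proves (3). □

If the reads are spread uniformly over the horizon, then $\bar m_k=m2^{k-1}/T$. Taking $2^k$ to be a large constant multiple of $G(R+G)$ in (11) shows that constant regret then requires $m=\Omega(T)$, as claimed in Section 1.1.

**PROOF OF PROPOSITION 4.5.** In this proof, implied constants may depend on the problem and on $\gamma$. Assume $\gamma\le1/2$.

By homogeneity, scale the conflict so that $z,y^0,y^1$ have $\ell_1$ norm at most $1/8$. Fix an integer $\Lambda\ge\max\{8n,12n/\delta\}$ and put $\eta=1/\Lambda$. Fix $\alpha_0\le1/2$ such that the conflict property holds for all $\alpha\le\alpha_0$, and $\alpha_0(y^0+\eta\mathbf 1)\le z/2$.

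The stock is $Ts$. Under $\mathbb P_0$, the arrival probabilities are $y^0+\eta\mathbf 1$ in the last $\lfloor\alpha_0T\rfloor$ periods. In the earlier periods they equal the constant vector that makes $\mathbb EZ^T=Tz$; this vector lies between $z/2$ and $2z$. The null type takes the remaining probability.

For $k\ge1$ with $t=\Lambda^k\le\alpha_0T$, define $\mathbb P_k$ by replacing $y^0$ with $y^1$ in the periods $(\eta t,t]$. All probabilities are at least $\beta_0=\min\{\eta,\min_jz_j/2\}$. So the per-period divergence is at most $\log(1/\beta_0)$.

Put $\alpha=t/T$. Let $i=0$ under $\mathbb P_0$ and $i=1$ under $\mathbb P_k$, and define
$$D=\|Z^T-Z^t-T(z-\alpha y^0)\|_1+\|Z^t-ty^i\|_1 .$$
Separating means from fluctuations gives $D\le3n\eta t+F$, where $F\ge0$ and $\mathbb EF\le2\sqrt{nT}$.

Take the policy's action counts before period $t$, trim them to the demand $T(z-\alpha y^0)$, and call the result $Tw$. The reward of the last $t$ periods is at most $V(S^t,Z^t)$, where $S^t\le T(s-Aw)$ is the stock at that time. By (5), the pathwise regret satisfies $\mathcal R\ge T\ell_i(w)-2D$.

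Let $\mathcal E=\{\ell_0(w)\ge\delta\alpha\}$. On $\mathcal E$ under $\mathbb P_0$, and on $\mathcal E^c$ under $\mathbb P_k$, we have $\ell_i(w)\ge\delta\alpha$. In both cases $\mathcal R+2F\ge\delta t/2$. By Markov's inequality,
$$\mathbb P_0[\mathcal E]+\mathbb P_k[\mathcal E^c]=O(T^{1-\gamma}/t).$$
By Lemma 5.2, each window with $t\ge T^{1-\gamma/2}$ receives $\Omega(\log T)$ expected reads under $\mathbb P_0$. There are $\Omega(\log T)$ such windows, and they are disjoint. □

**PROOF OF THEOREM 4.6.** Let $e_j$ denote the $j$-th unit vector.

*Laminar packing.* Accept every request of positive reward that fits. Call resource $i$ *blocking* if it ever causes a rejection. The reward collected from $J_i$ then exceeds $\rho_iS^T_i-1$, while the offline solution collects at most $\rho_iS_i^T$ from $J_i$. The distinct maximal sets $J_i$ of blocking resources are disjoint. Every request of positive reward outside their union is accepted. So the loss is at most $d$.

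*Non-laminar packing.* We first find a set $Q$ of one or two resources and a vector $g$, supported on $\bigcup_{i\in Q}J_i$, with $r\cdot g>0$ and $(Ag)_i=0$ for $i\in Q$.

- If (a) fails at resource $i$, take $Q=\{i\}$ and $g=e_j/A_{ij}-e_{j'}/A_{ij'}$, where $j$ pays more per unit than $j'$.
- Otherwise two sets, say $J_1$ and $J_2$, violate (b). Take $Q=\{1,2\}$ and $g=e_{j_1}/r_{j_1}+e_{j_2}/r_{j_2}-e_{j_3}/r_{j_3}$, with $j_1\in J_1\setminus J_2$, $j_2\in J_2\setminus J_1$ and $j_3\in J_1\cap J_2$.

Set $z=\mathbf 1$, $y^0=0$ and $y^1=g_+$. Set $s_i=\sum_{j\in J_i}A_{ij}$ for $i\in Q$, and make the other stocks large enough never to bind.

Then $\ell_0(w)$ is the reward that $w$ rejects. The stock left in $Q$ is at most a constant times $\ell_0(w)$. Every type in the support of $y^1$ needs that stock, so $V(s-Aw,\alpha y^1)\le C'\ell_0(w)$ for some $C'=C'(A,r)$. For small $\alpha$, adding $\alpha g$ to the accepted amounts shows that $V(s,z+\alpha y^1)\ge V(s,z)+\alpha\,r\cdot g$. Hence $\ell_1(w)\ge\alpha\,r\cdot g-C'\ell_0(w)$, which gives a conflict.

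*Laminar matching.* Order the resources by decreasing $\rho_i$, breaking ties by increasing $|J_i|$. By (b) and (c), if $i$ precedes $i'$ and $J_i\cap J_{i'}\ne\emptyset$, then $J_i\subseteq J_{i'}$. Call $i$ a *neighbor* of type $j$ if $j\in J_i$. Assign each request to its first available neighbor.

Fix $\theta\in(0,1]$ and consider only the resources with $\rho_i\ge\theta$, which form a prefix of the order. Call a resource *exhausted* if less than one unit remains at the end. Let $X$ be the set of $i$ such that $i$, and every later $i'$ with $J_{i'}\supseteq J_i$, is exhausted.

Suppose a request is unmatched within the prefix, or is matched into $X$. Then all its neighbors are exhausted, and hence all of them lie in $X$. So the offline solution makes at most
$$\sum_{i\in X}S^T_i+\#\{\text{requests that greedy matches outside }X\}$$
rewarded matches in the prefix. This exceeds greedy's number of matches in the prefix by at most $d$. Integrating over $\theta$ bounds the loss by $d$.

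*Non-laminar matching.* If (a) fails at a resource, give all other resources zero stock. What remains is a non-laminar packing problem, which has a conflict.

Otherwise there are two resources, say 1 and 2, with $J_1\cap J_2\neq\emptyset$ and some $j_1\in J_1\setminus J_2$, that fall under one of the two cases below. Give all other resources zero stock. Choose $z>0$ with total demand 1 on each nonempty set among $J_1\setminus J_2$, $J_1\cap J_2$ and $J_2\setminus J_1$. Let $v_i$ be the amount of resource $i$ that $w$ does not put to a rewarded use.

- *Case $\rho_1>\rho_2$.* Take $s_1=2$, $s_2=3$, $y^0=0$ and $y^1=e_{j_1}$. Then $\ell_0(w)\ge(\rho_1-\rho_2)v_1$. With the extra demand, the offline solution gains $\rho_2\alpha$ by moving shared demand to resource 2. So $\ell_1(w)\ge\rho_2\alpha-\rho_1v_1$.
- *Case $\rho_1=\rho_2=\rho$, with some $j_2\in J_2\setminus J_1$.* Take $s_1=s_2=3/2$, $y^0=e_{j_1}$ and $y^1=e_{j_2}$. Both offline values equal $3\rho$. We have $v_1+v_2\ge\alpha$, $\ell_0(w)\ge\rho v_2$ and $\ell_1(w)\ge\rho v_1$.

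In both cases $\max\{\ell_0(w),\ell_1(w)\}\ge\delta\alpha$ for some $\delta>0$, so the problem has a conflict. □

## References

Arlotto, A. and Gurvich, I. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.

Balseiro, S., Kumar, R., Mirrokni, V., Sivan, B., and Wang, D. Robust budget pacing with a single sample. *ICML*, 2023.

Banerjee, S. and Freund, D. Good prophets know when the end is near. *Management Science*, doi:10.1287/mnsc.2023.04307.

Banerjee, S., Gurvich, I., and Vera, A. Constant regret in online allocation: On the sufficiency of a single historical trace.

Bumpensanti, P. and Wang, H. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

Fan, J., Jiang, B., and Sun, Q. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 2021.

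Faw, M., Singla, S., and Wang, Y. Online allocation using few samples. arXiv:2609.17343, 2026.

Feng, Y., Jiang, J., and Wang, Y. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.

Ghuge, R., Singla, S., and Wang, Y. Single-sample and robust online resource allocation. *STOC*, 2025.

Jasin, S. and Kumar, S. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, M. and Zhang, J. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

Mangasarian, O. and Shiau, T. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 1987.

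Vera, A. and Banerjee, S. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.

Xu, H., Shen, O., Glynn, P., Ye, Y., and Jaillet, P. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673, 2026.
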